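# A SHARP MEMORY THRESHOLD FOR OUTLIER BIAS IN NONPARAMETRIC REGRESSION WITH A MARKOV DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract:** A regression function of smoothness $s$ on $\mathbb R^d$, with i.i.d. errors of finite Fisher information, is to be estimated at a point after a fixed proportion of the observations has been replaced by outliers. The outliers form a stationary process independent of the clean data, with a locally bounded covariate density. Their $\rho$-mixing coefficients are summable and, beyond a fixed lag, are bounded by a given sequence $r(k)$. We consider Markov designs whose dependence decays uniformly like $\lambda^k$, and no faster at the point of interest. For each such design the minimax risk has exact order $n_r^{-s/(2s+d)}$, where $n_r=1\vee\max_k\lambda^{2k}/\{r(k)^2+n^{-1}\}$. The bias due to asymmetric contamination can therefore be removed if and only if $\inf_k r(k)/\lambda^k=0$. A local polynomial M-estimator weighted by a lagged covariate attains the rate. The lower bound comes from outlier processes that make two different Markov chains identical in law without using their values. When outlier memory is unrestricted and the transition density is bounded above and below, we show that the ordinary local M-estimator is minimax in order, jointly in the sample size and the outlier proportion.

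**Key words and phrases:** Asymmetric contamination, cumulants, local M-estimator, minimax rate, mixing condition, patchy outliers.

## 1. Introduction

Let $\{X_t\}$ be a strictly stationary sequence in $\mathbb R^d$ and let $Y_t=m(X_t)+e_t$, with i.i.d. errors $e_t$. We wish to estimate $m(x_0)$ from

$$(X_t^*,Y_t^*)=\begin{cases}(X_t,Y_t),&Z_t=0,\\ W_t,&Z_t=1,\end{cases}\qquad t=1,\dots,n. \tag{1.1}$$

The unobserved *outlier process* $\{(Z_t,W_t)\}$ is stationary and independent of the clean data, and $P(Z_t=1)\le\varepsilon$. This is the replacement model of Martin and Yohai (1986), with contamination independent of the series. Outliers may come in patches, may affect both coordinates, and need not be symmetric.

For i.i.d. data and i.i.d. outliers, (1.1) is the gross error model of Huber (1964). Nearby distributions then have a common contaminated version, so every estimator has a bias that persists as $n\to\infty$ (see Horowitz and Manski (1995) and Chen, Gao and Ren (2018)). Liu and Gao (2019) found the order of this bias for density estimation at a point.

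Work on robust smoothing for time series has mainly asked how much dependence can be tolerated. Boente and Fraiman (1990) treated local constant M-estimators under mixing. Jiang and Mack (2001) proved asymptotic normality of local polynomial M-estimators, discussed the minimax choice of $\psi$ under symmetric contamination, and left the asymmetric case open. More recently, Lovas and Tukora (2026) studied median-of-means smoothers for mixing data. Bhatia, Jain, Kamalaruban and Kar (2016) and Lecestre (2023) obtained consistent estimators for autoregressions and Markov models when the proportion of outliers tends to zero.

Dependence can also help. The use of lagged values as instruments against serially independent errors goes back to Reiersøl (1941). Hu and Shum (2012) and Gassiat, Le Corff and Lehéricy (2020) used dependence to identify latent processes, and Lacour and Vandekerkhove (2026) used it to identify the contamination of a process of known law. These results impose a specific serial structure on the noise. They do not say how much memory the outliers may have before Huber's bias returns, or whether it returns at all.

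The usual lower bounds do not settle this. Huber's argument, applied to one observation at a time, matches the marginal laws but not the serial dependence. Applied to the whole sample, it gives a bound that vanishes with $n$. A coupling of two clean series produces outliers that depend on the data, which our model excludes.

We answer the question for Markov designs whose dependence decays like $\lambda^k$, in the sense of conditions (A5) and (A6) below. Suppose that the outliers satisfy (B2) and that their $\rho$-mixing coefficients are bounded by $r(k)$ beyond a fixed lag. Then the minimax risk has the same order as for a clean sample of size

$$n_r=1\vee\max_{k\ge1}\frac{\lambda^{2k}}{r(k)^2+n^{-1}}. \tag{1.2}$$

For example, let $r(k)$ be of order $\theta^k$. If $\theta<\lambda$, then $n_r\asymp n^{1-\log\lambda/\log\theta}$, and $m(x_0)$ can be estimated consistently even when most observations are outliers. If $\theta\ge\lambda$, then $m(x_0)$ is not identified, however small $\varepsilon$ is. The upper bound develops the instrument idea. Our main contribution is the matching lower bound, which holds for each design separately. To our knowledge neither the threshold nor the rate has been found before.

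Section 2 defines the estimator and lists the conditions. Section 3 gives the minimax rate, and Section 4 describes the least favorable outliers. Section 5 finds the order of the bias in $\varepsilon$ when outlier memory is unrestricted. Examples are in Section 6 and proofs are in the Appendix.

## 2. Notations and Assumptions

The $\rho$-mixing coefficient of a stationary process at lag $k$ is the largest correlation between a square integrable function of its values at times $t\le0$ and one of its values at times $t\ge k$. We write $\rho(k)$ for the coefficients of the outlier process and $\rho_X(k)$ for those of the design. The law of $X_t$ is $\mu$. The total variation norm of a signed measure is $\|\cdot\|$, and $\|\cdot\|_2$ is an $L^2$ norm. The letters $c$ and $C$ denote positive constants that may change from line to line.

Let $p=\lceil s\rceil-1$, and let $\mathbf z(u)$ be the vector of monomials in $u\in\mathbb R^d$ of degree at most $p$, beginning with 1. For a bandwidth $h$ put $U_t=(X_t^*-x_0)/h$ and

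$$\xi_t(\mathbf a)=K(U_t)\,\mathbf z(U_t)\,\psi\big(Y_t^*-\mathbf a^T\mathbf z(U_t)\big).$$

The ordinary local M-estimator is based on the average of the $\xi_t(\mathbf a)$. We use instead their covariance with a function $g$ of the covariate observed $k$ steps earlier:

$$\Psi_n(\mathbf a)=\frac1{(n-k)h^d}\sum_{t=k+1}^n\{g(X_{t-k}^*)-\bar g\}\,\xi_t(\mathbf a),\qquad \bar g=\frac1n\sum_{t=1}^ng(X_t^*). \tag{2.1}$$

Let $\hat{\mathbf a}$ be a measurable minimizer of $|\Psi_n|$ over the cube $\mathcal A$ of vectors with entries in $[-L,L]$. Its first entry $\hat m_{k,h}(x_0)$ is the *lagged local M-estimator*.

The following conditions concern the estimator and the clean data.

(A1) $K$ is a bounded probability density supported on the unit ball. The function $\psi$ and each of its derivatives are bounded, and $\psi'>0$. An example is $\psi=\arctan$.

(A2) $m$ belongs to the Hölder class $\Sigma(s,L)$. That is, $m$ and its derivatives up to order $p$ are bounded by $L$, and those of order $p$ are Hölder continuous with exponent $s-p$ and constant $L$.

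(A3) The errors are i.i.d. and independent of the design, with $E\psi(e_t)=0$. Their density has finite Fisher information $I$ for location.

(A4) $\sum_k\rho_X(k)<\infty$. On a ball $\mathcal U$ with center $x_0$ and radius $h_0\le1$, $\mu$ has a density $f_X$ that is bounded and bounded away from zero.

(A5) $|g|\le1$. There are $\lambda\in(0,1)$, $c_0>0$ and $k_1\ge1$ such that, for each $k\ge k_1$, the function $\alpha_k(x)=E\{g(X_0)\mid X_k=x\}-Eg(X_0)$ has constant sign on $\mathcal U$ and satisfies $c_0\lambda^k\le|\alpha_k|\le\lambda^k/c_0$ there.

(A6) The design is a Markov chain. There is $A\ge1$ such that, for $k\ge k_1$, the law of $(X_0,X_k)$ has a density $1+q_k$ with respect to the product of its marginals, and

$$\sup|q_k|\le A\lambda^k. \tag{2.2}$$

The conditions on the outliers involve constants $\varepsilon\in(0,1)$ and $M$, and a nonincreasing sequence $r(k)\in[0,1]$.

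(B1) $\{(Z_t,W_t)\}$ is strictly stationary and independent of the clean data, and $P(Z_t=1)\le\varepsilon$.

(B2) $X_t^*$ has a density bounded by $M$ on $\mathcal U$, and $\sum_k\rho(k)\le M$.

(B3) $\rho(k)\le r(k)$ for all $k\ge1$.

Conditions (A5) and (A6) together say that $\lambda$ is the true rate of decay for the design. Typically $\lambda$ is the modulus of the leading nontrivial eigenvalue of the transition operator, and (A5) asks that the eigenfunction not vanish at $x_0$; see Section 6. Condition (A6) and the finiteness of $I$ are used only for lower bounds. Condition (B2) is of the kind that Jiang and Mack (2001) impose on the observed series. The outliers need no moments, and $\varepsilon$ may exceed $1/2$. Additive outliers are not covered, since their values depend on the clean data.

## 3. Asymptotic Properties

We begin with the risk of the lagged estimator.

**Theorem 3.1.** *Under* (A1)-(A5), (B1) *and* (B2)*, for $k_1\le k\le n/2$ and $0<h\le h_0$,*

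$$E|\hat m_{k,h}(x_0)-m(x_0)|\le C\Big\{h^s+\frac{\rho(k)+n^{-1/2}}{\lambda^kh^{d/2}}\Big\}. \tag{3.1}$$

*The constant does not depend on $n$, $k$, $h$ or $m$, and depends on the outliers only through $\varepsilon$ and $M$.*

A longer lag reduces the contribution of the outliers, but it also weakens the signal. Our main result is that no estimator achieves a better compromise. Fix the laws of the design and the errors, and put

$$\mathcal R_n(r)=\inf_{\hat m}\ \sup E|\hat m-m(x_0)|.$$

The infimum is over all estimators, including those that use these two laws. The supremum is over $m\in\Sigma(s,L)$ and all outlier processes satisfying (B1)-(B3).

**Theorem 3.2.** *Assume* (A1)-(A6) *and fix $\varepsilon\in(0,1)$. There are $k_0$ and $M_0$, depending only on $\varepsilon$ and the constants in* (A4) *and* (A6)*, with the following property. For each $M\ge M_0$ there are $c,C>0$ such that*

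$$c\,n_r^{-s/(2s+d)}\le\mathcal R_n(r)\le C\,n_r^{-s/(2s+d)} \tag{3.2}$$

*for all $n$ and all nonincreasing $r$ with $r(k)=1$ for $k\le k_0$.*

The constants are uniform in $r$, so $r$ may vary with $n$. When $n_r\asymp n$, (3.2) is the uncontaminated rate of Stone (1980).

**Corollary 3.1.** *In the setting of Theorem* 3.2 *the following hold.*

(1) *For fixed $r$, $\mathcal R_n(r)\to0$ if and only if $\inf_kr(k)/\lambda^k=0$. Otherwise there are two functions in $\Sigma(s,L)$ with different values at $x_0$ which, with suitable outliers satisfying* (B1)-(B3)*, give the same law to the whole observed process.*

(2) *If $r(k)=\min(1,\theta^{k-k_0})$ with $0<\theta<\lambda$, then*

$$\mathcal R_n(r)\asymp n^{-\gamma s/(2s+d)},\qquad\gamma=1-\frac{\log\lambda}{\log\theta}.$$

(3) *If $r(k)\asymp\lambda^kk^{-a}$ with $a>0$, then $\mathcal R_n(r)\asymp(\log n)^{-2as/(2s+d)}$.*

(4) *If $r(k)=1\{k\le\ell\}$ with $\ell=\ell_n\ge k_0$, so that the outliers are $\ell$-dependent, then $\mathcal R_n(r)\asymp(1\vee n\lambda^{2\ell})^{-s/(2s+d)}$. The critical range of dependence is thus $\log n/\{2\log(1/\lambda)\}$.*

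**Remark 3.1.** The requirement $r(k)=1$ for $k\le k_0$ leaves the short-range behavior of the outliers free. The value of $k_0$ given by the proof is very large, and we have not tried to reduce it. The optimal lag and bandwidth depend on $r$, $\lambda$ and $s$. Their data-driven choice is not treated here.

## 4. Least Favorable Outliers

The obstruction at the threshold is not special to regression. It applies to any two nearby Markov chains satisfying (2.2), with contamination defined as in (1.1). State spaces are standard Borel throughout.

**Theorem 4.1.** *Given $\varepsilon$, $A$, $\lambda$ and $k_1$, there are $N$ and $C$ with the following property. Let two stationary Markov chains on the same space satisfy* (2.2) *for $k\ge k_1$, and let the laws of their first $2N$ states differ by at most $\varepsilon/2$ in total variation norm. Then each chain has an outlier process satisfying* (B1)*, with $\rho(k)\le C\lambda^k$ for all $k$, such that the two contaminated processes have the same law.*

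Below the threshold the outliers cannot hide the difference completely. The next result bounds what remains visible when their memory is cut off at lag $\ell$. We set $\lambda^\infty=0$.

**Theorem 4.2.** *Assume* (A3) *and* (A6) *and fix $\varepsilon\in(0,1)$. There are $k_0\ge k_1$, $D_0>0$ and $C$ with the following property. Let $m_0$ and $m_1$ be regression functions with $D^2=\int(m_1-m_0)^2d\mu\le D_0^2$, and let $k_0\le\ell\le\infty$. Then each model has an outlier process satisfying* (B1) *such that*

(1) *the law of $X_t^*$ is at most $2\mu$;*

(2) *$\rho(k)\le CD\lambda^k$ for $k_0<k\le\ell$, and $\rho(k)=0$ for $k>\ell$;*

(3) *for every $n$, the Kullback-Leibler divergence between the two contaminated samples is at most $CnD^2\lambda^{2\ell}$.*

The construction rests on an additivity property. Suppose that blocks of the series are kept independently with probability $\eta$, and are otherwise replaced by blocks of an independent process. The joint cumulant density of a set $S$ of observed blocks is then

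$$\eta^{|S|}\kappa_S^{\rm clean}+(1-\eta)^{|S|}\kappa_S^{\rm out}.$$

A change in the clean cumulants can thus be offset, at every order, by a change in those of the outliers. Omitting the sets $S$ that contain a long gap limits the memory of the outliers.

The difficulty is that prescribed cumulants need not define a positive measure. We obtain positivity by spending half of the outliers on short patches that separate the blocks. These patches are placed by a finitely dependent stationary rule, so they add no long memory of their own.

## 5. Outliers with Unrestricted Memory

The constants in Theorem 3.2 depend on $\varepsilon$. When the bias cannot be removed, one wants its order as $\varepsilon\to0$. A second construction shows that confounding two chains requires no more outliers, in order, than confounding two i.i.d. sequences.

**Theorem 5.1.** *For $\beta\in(0,1/2]$ there are $\delta_0>0$ and $C$, depending only on $\beta$, with the following property. Let two stationary Markov chains have marginals $\mu_i$ and kernels $P_i(x,\cdot)\ge\beta\mu_i$, $i=0,1$, and suppose that*

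$$\sup_x\|P_0(x,\cdot)-P_1(x,\cdot)\|\le\delta\le\delta_0.$$

*Then each chain has a stationary outlier process, independent of it and with $P(Z_t=1)\le C\delta$, such that the two contaminated processes have the same law.*

Let $\mathcal R_n^*(\varepsilon)$ be the minimax risk when the outliers are subject to (B1) alone. By the *ordinary local M-estimator* we mean the first entry of a minimizer of $|\sum_{t\le n}\xi_t(\mathbf a)|$ over $\mathcal A$. This is the estimator of Jiang and Mack (2001), confined to $\mathcal A$.

**Theorem 5.2.** *Assume* (A1)-(A4)*, and let the design be a Markov chain whose transition density with respect to $\mu$ is bounded and bounded away from zero. Then, uniformly in $n\ge1$ and $\varepsilon\in(0,1)$,*

$$\mathcal R_n^*(\varepsilon)\asymp n^{-s/(2s+d)}+\varepsilon^{s/(s+d)}. \tag{5.1}$$

*The ordinary local M-estimator with $h=h_0\max\{n^{-1/(2s+d)},\varepsilon^{1/(s+d)}\}$ attains this order.*

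So if nothing is assumed about the memory of the outliers, no use of the serial dependence in such a design improves on the order achieved by the classical procedure.

## 6. Illustrations

**Example 1.** Let the design be a reversible Markov chain whose transition density $1+q_1$ is continuous, bounded and bounded away from zero, and which is not i.i.d. The operator with kernel $q_1$ on $L^2(\mu)$ is self-adjoint and compact, with norm $\lambda\in(0,1)$, and $\rho_X(k)=\lambda^k$. The Cauchy-Schwarz inequality gives $|q_k|\le\lambda^{k-2}\sup q_1^2$ for $k\ge2$, so (A6) holds.

An eigenfunction $\phi$ with eigenvalue $\pm\lambda$ is bounded and continuous. If $\phi(x_0)\ne0$, then (A5) holds on a small ball with $g$ a multiple of $\phi$. If this eigenvalue is simple and all others have smaller modulus, any $g$ with $|g|\le1$ that is not orthogonal to $\phi$ will do. The criterion of Corollary 3.1 becomes

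$$\inf_k r(k)/\rho_X(k)=0.$$

A concrete case is reflected Brownian motion on $[0,1]$ sampled at equal intervals, for which $q_1(x,y)=2\sum_{j\ge1}\lambda^{j^2}\cos(\pi jx)\cos(\pi jy)$. Every $\lambda\in(0,1)$ occurs, and $g(x)=x$ works at each interior point $x_0\ne1/2$. Take $\lambda=0.8$ and $s=2$. The minimax rate is $n^{-2/5}$ for outliers with a fixed finite range of dependence, and $n^{-1/5}$ for $\theta=0.64$. For $\theta=0.8$ there is no consistent estimator.

**Example 2.** The simulation design of Jiang and Mack (2001) is a centered Gaussian autoregression with coefficient $-0.4$. Take $g=\tanh$. Then $\alpha_k(x)=Eg((-0.4)^kx+N_k)$, where $N_k$ is centered normal with bounded variance. Hence (A5) holds with $\lambda=0.4$ at every $x_0\ne0$, and Theorem 3.1 applies. Condition (A6) fails because $q_k$ is unbounded, so for this design we have proved only the upper bound in (3.2).

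**Example 3.** Let $X_{t+1}=m(X_t)+e_{t+1}$, where $|m|\le L$ and the error density has a Lipschitz logarithm. The ratio of any two transition densities is bounded, so Theorem 5.1 applies. There is thus $c>0$ such that any two such autoregression functions within uniform distance $c\varepsilon$ can be confounded exactly by outliers satisfying (B1).

## 7. Appendix

We first prove the upper bound. Three lemmas then prepare for Theorems 4.1 and 4.2, from which Theorem 3.2 follows. The results of Section 5 are proved last.

**Lemma 7.1.** *Assume* (A3), (A4), (B1) *and* (B2)*, and let $|g|\le1$. Let $\xi_t=\xi(X_t^*,Y_t^*)$ for a bounded real function $\xi$, and put $\tilde g_t=g(X_t^*)-Eg(X_0^*)$ and $p_0=P(Z_0=0)$. Then, with $C$ free of $k$, $n$ and $\xi$,*

(1) $\big|E\tilde g_{-k}\xi_0-p_0^2\,{\rm Cov}\{g(X_{-k}),\xi(X_0,Y_0)\}\big|\le\rho(k)\|\xi_0\|_2$;

(2) ${\rm Var}(\sum_{t=1}^n\xi_t)\le Cn\|\xi_0\|_2^2$ *and* ${\rm Var}(\sum_{t=1}^n\tilde g_{t-k}\xi_t)\le Cn\|\xi_0\|_2^2$.

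**Proof.** Let $\mathcal C$ be the $\sigma$-field of the clean data. For $F$ a function of the observations up to some time and $F'$ a function of those at least $j$ steps later,

$${\rm Cov}(F,F')=E\,{\rm Cov}(F,F'\mid\mathcal C)+{\rm Cov}\{E(F\mid\mathcal C),E(F'\mid\mathcal C)\}. \tag{7.1}$$

By (B1), the first term is at most $\rho(j)({\rm Var}F\,{\rm Var}F')^{1/2}$ in absolute value. Since $E(\xi_0\mid\mathcal C)$ equals $p_0\xi(X_0,Y_0)$ plus a constant, and likewise for $g$, we obtain (1).

Conditioning on the design in the same way shows that the clean data have coefficients $\rho_X$. By (7.1), the observed data then have coefficients $\rho^*\le\rho_X+\rho$, which are summable. This gives the first part of (2).

Put $F_t=\tilde g_{t-k}\xi_t$. For $j>k$ we have $|{\rm Cov}(F_0,F_j)|\le4\rho^*(j-k)\|\xi_0\|_2^2$. For $1\le j\le k$,

$$EF_0F_j={\rm Cov}(\tilde g_{-k}\tilde g_{j-k}\xi_0,\ \xi_j)+{\rm Cov}(\tilde g_{-k},\ \tilde g_{j-k}\xi_0)\,E\xi_j.$$

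Each term on the right is at most $4\rho^*(j)\|\xi_0\|_2^2$ in absolute value, and so is $(EF_0)^2$. Summing over $j$ completes the proof.

**Proof of Theorem 3.1.** The components of $\xi_t(\mathbf a)$, and their derivatives in $\mathbf a$ of any fixed order, are bounded by $C1\{|X_t^*-x_0|\le h\}$. By (B2) their $L^2$ norms are at most $Ch^{d/2}$.

A smooth function $F$ on the cube satisfies $\sup|F|\le C\sum_J\int_{\mathcal A}|\partial_JF|$, where $J$ ranges over all sets of coordinates and $\partial_J$ differentiates once in each. Apply this to the centered sum of the $\tilde g_{t-k}\xi_t(\mathbf a)$ and use Lemma 7.1(2). The expected supremum of that sum, divided by $(n-k)h^d$, is at most $C(nh^d)^{-1/2}$. By the Cauchy-Schwarz inequality, the use of $\bar g$ in place of its mean contributes at most $Cn^{-1/2}h^{-d/2}$ as well. Together with Lemma 7.1(1), this gives

$$E\sup_{\mathcal A}|\Psi_n-p_0^2\Phi|\le Ch^{-d/2}\{\rho(k)+n^{-1/2}\}, \tag{7.2}$$

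where, with $\Lambda(v)=E\psi(e_0+v)$,

$$\Phi(\mathbf a)=\int K(u)\mathbf z(u)\,(\alpha_kf_X)(x_0+hu)\,\Lambda\big(m(x_0+hu)-\mathbf a^T\mathbf z(u)\big)\,du.$$

Let $\mathbf a_0\in\mathcal A$ be the vector of Taylor coefficients of $u\mapsto m(x_0+hu)$. The Taylor remainder is at most $Ch^s$ on the unit ball. The function $\Lambda$ is Lipschitz, vanishes at 0 and has a positive continuous derivative, so $v\Lambda(v)\ge cv^2$ on bounded sets. Also $\int K\mathbf z\mathbf z^T$ is positive definite. By (A4) and (A5),

$$|\Phi(\mathbf a_0)|\le C\lambda^kh^s,\qquad|(\mathbf a-\mathbf a_0)^T\Phi(\mathbf a)|\ge\lambda^k\{c|\mathbf a-\mathbf a_0|^2-Ch^s|\mathbf a-\mathbf a_0|\}.$$

Since $|\Psi_n(\hat{\mathbf a})|\le|\Psi_n(\mathbf a_0)|$ and $p_0\ge1-\varepsilon$, it follows that

$$|\hat{\mathbf a}-\mathbf a_0|\le C\{h^s+\lambda^{-k}\sup_{\mathcal A}|\Psi_n-p_0^2\Phi|\}. \tag{7.3}$$

Now (7.2) yields (3.1).

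For a family $w=(w_S)$ indexed by nonempty finite sets, write

$$\Xi_w(T)=\sum_{\mathcal P}\prod_{S\in\mathcal P}w_S,\qquad\Xi_w(\emptyset)=1,$$

where $\mathcal P$ ranges over the partitions of $T$. Any family $(M_T)$ with $M_\emptyset=1$ equals $\Xi_\kappa$ for a unique family $\kappa$, its *cumulants*. The cumulant $\kappa_S$ is the coefficient of $\prod_{j\in S}z_j$ in $\log\sum_{T\subset S}M_T\prod_{j\in T}z_j$. Directly from the definition,

$$\Xi_w(T)=\sum_{S:\,j\in S\subset T}w_S\,\Xi_w(T\setminus S)\quad(j\in T), \tag{7.4}$$

$$\Xi_{w+w'}(T)=\sum_{T'\subset T}\Xi_w(T')\,\Xi_{w'}(T\setminus T'). \tag{7.5}$$

Cumulant bounds for Markov chains are classical (Saulis and Statulevičius (1991)). We need the following version, which has no factorial and has one factor for each gap.

**Lemma 7.2.** *Let $S=\{1,\dots,l\}$ with $l\ge2$, and let complex numbers $q_{ij}$, $i<j$, satisfy $|q_{ij}|\le\tau_i\tau_{i+1}\cdots\tau_{j-1}$, where $0<\tau_i\le1/4$. For $T\subset S$ let $M_T$ be the product of $1+q_{ij}$ over pairs of consecutive elements of $T$. Then the cumulant $\kappa_S$ satisfies*

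$$|\kappa_S|\le6^l\prod_{i=1}^{l-1}4\tau_i.$$

**Proof.** First let all $\tau_i=1/4$. Put $F_t=\sum_{T\subset\{1,\dots,t\}}M_T\prod_{j\in T}z_j$ and $D_t=F_t-F_{t-1}$, with $F_0=1$. Sorting the sets in $D_t$ by their second largest element gives

$$D_t=z_t\Big(F_{t-1}+\sum_{i<t}q_{it}D_i\Big).$$

We claim that $|D_t|\le|F_{t-1}|/2$ when all $|z_j|\le1/3$. If this holds for the indices below $t$, then $|D_i|\le|F_i|\le2^{t-1-i}|F_{t-1}|$ for $i<t$. The sum above is then at most $|F_{t-1}|/2$ in modulus, which proves the claim for $t$.

Hence $\log F_l=\sum_t\log(1+D_t/F_{t-1})$ is analytic on the polydisc and bounded by $l\log2$. Cauchy's estimate gives $|\kappa_S|\le3^ll\log2\le6^l$.

In general, replace $q_{ij}$ by $q_{ij}\prod_{t=i}^{j-1}\zeta_t/(4\tau_t)$. Then $\kappa_S$ is a polynomial in $\zeta$, bounded by $6^l$ on the unit polydisc. If $\zeta_t=0$, then $F_l$ is a product of a function of $z_1,\dots,z_t$ and a function of the other variables, so $\kappa_S=0$. The polynomial is therefore divisible by $\zeta_1\cdots\zeta_{l-1}$. By the maximum principle the quotient is also bounded by $6^l$. Take $\zeta_t=4\tau_t$.

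Part (1) of the next lemma is the standard induction for polymer systems (Gruber and Kunz (1971), Dobrushin (1996)). Kuna, Lebowitz and Speer (2007) use related arguments to realize point processes with prescribed correlations. Sums involving $\omega_S$ always run over $|S|\ge2$.

**Lemma 7.3.** *On a finite index set, let $\omega_S\ge0$ satisfy $\sum_{S\ni j}\omega_S\le1/2$ for every $j$, and let $0<b\le1$. Call a real family $w$ admissible if $w_{\{j\}}\ge2b$ for all $j$ and $|S|b^{-|S|}|w_S|\le\omega_S$ for $|S|\ge2$. Let $w$ and $w'$ be admissible and agree on singletons. Then*

(1) *$\Xi_w(T)>0$, and $R_w(T,j):=\Xi_w(T)/\Xi_w(T\setminus\{j\})\ge b$ for $j\in T$;*

(2) $|\log\Xi_w(T)-\log\Xi_{w'}(T)|\le\sum_{S\subset T}b^{-|S|}|w_S-w_S'|$;

(3) *the numbers $d_j=\max_{T\ni j}|R_w(T,j)-R_{w'}(T,j)|$ satisfy*

$$d_j\le\sum_{S\ni j}b^{-|S|}|w_S-w_S'|+\sum_{S\ni j}\frac{\omega_S}{|S|}\sum_{i\in S}d_i.$$

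**Proof.** We prove (1) by induction on $|T|$. By (7.4),

$$R_w(T,j)=w_{\{j\}}+\sum_{j\in S\subset T,\ |S|\ge2}w_S\,\frac{\Xi_w(T\setminus S)}{\Xi_w(T\setminus\{j\})}. \tag{7.6}$$

The last ratio is a product of factors $1/R_w(T_i,i)$, one for each $i\in S\setminus\{j\}$, where the $T_i$ are proper subsets of $T$. It is thus at most $b^{1-|S|}$, and $R_w(T,j)\ge2b-b/2\ge b$.

Admissible families form a convex set, on which $\partial\log\Xi_w(T)/\partial w_S=\Xi_w(T\setminus S)/\Xi_w(T)$ lies in $(0,b^{-|S|}]$. This gives (2).

Changing one factor at a time shows that the ratios in (7.6) for $w$ and $w'$ differ by at most $b^{-|S|}\sum_{i\in S}d_i$. Subtracting the two versions of (7.6) gives (3).

A process is *$k$-dependent* if its restrictions to any two sets at distance greater than $k$ are independent. We use the theorem of Holroyd and Liggett (2016) that there is a stationary 1-dependent process on $\mathbb Z$ with four values in which adjacent values always differ. They also derive consequences of the following kind.

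**Lemma 7.4.** *For each $N$ there is a stationary random set of marks in $\mathbb Z$, $k_*$-dependent for some finite $k_*$, in which consecutive marks are between $N+1$ and $2N+1$ apart.*

**Proof.** For each $i\le N$, color each residue class modulo $i$ by its own independent copy of the above process. The vector of these $N$ colors is stationary and $N$-dependent, and it differs at any two sites at distance between 1 and $N$.

Go through its $4^N$ values in order. Mark a site with the current value if no site within distance $N$ has already been marked. The marks are then more than $N$ apart, and every site is within $N$ of a mark. Whether a site is marked depends only on the colors within distance $N4^N$.

**Proof of Theorems 4.1 and 4.2.** We treat both together, with $\ell=\infty$ for Theorem 4.1. Index the two models by $i=0,1$. In the regression case the pairs $(X_t,Y_t)$ form a Markov chain that satisfies (2.2), with the same $q_k$ in both models.

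*Step 1. Blocks.* Put $b=\varepsilon/8$, $\eta=1-\varepsilon/2$ and $B=8A(24/b)^2$. Choose integers $G\ge k_1$ and $N$ with

$$B\lambda^G/(1-\lambda)\le1/6,\qquad N\ge2G/\varepsilon.$$

Draw marks as in Lemma 7.4, independently of the data. Call each mark and the next $G-1$ sites *guard sites*. The other sites form *blocks* of length at most $2N$. We condition on the marks until the end of Step 5.

The *gaps* of a finite set $S$ of blocks are the distances from the last site of a block of $S$ to the first site of the next block of $S$. Every gap exceeds $G$. For $|S|\ge2$, let $\omega_S$ be the product of $B\lambda^{k'}$ over the gaps $k'$ of $S$. Call $S$ *long* if some gap exceeds $\ell-4N$.

From a given block, the factors $B\lambda^{k'}$ for all blocks to its right sum to at most $1/6$. Those with $k'>\ell-4N$ sum to at most $C\lambda^\ell$. The same holds to the left. Building $S$ outward from a block $j$ therefore gives

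$$\sum_{S\ni j}\omega_S\le(6/5)^2-1<\tfrac12,\qquad\sum_{S\ni j,\ S\text{ long}}\omega_S\le C\lambda^\ell. \tag{7.7}$$

*Step 2. Clean cumulants.* Let $\nu_j$ be the average of the two laws of clean block $j$, and let $L_j^i$ be their densities with respect to $\nu_j$. Thus $L_j^0+L_j^1=2$. All densities below are with respect to products of the $\nu_j$.

By the Markov property, the density of the blocks in a set $T$ is $\prod_{j\in T}L_j^i$ times one factor $1+q_{k'}$ for each gap $k'$ of $T$, evaluated at the two ends of that gap. Let $\kappa_S^i$ be the cumulants of this family of densities. Integrating (7.4) over block $j$ and using induction on $|S|$ gives, almost everywhere,

$$\int\kappa_S^i\,d\nu_j=0\qquad(j\in S,\ |S|\ge2). \tag{7.8}$$

The distance between any two blocks of $S$ is at least the sum of the gaps of $S$ between them, and $A\ge1$. So Lemma 7.2 applies with $\tau=A\lambda^{k'}$ for each gap $k'$. It shows that $\kappa_S^i$ is $\prod_{j\in S}L_j^i$ times a factor bounded by $6^{|S|}\prod4A\lambda^{k'}$. By the choice of $B$,

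$$|S|b^{-|S|}(|\kappa_S^0|+|\kappa_S^1|)\le\omega_S\qquad(|S|\ge2). \tag{7.9}$$

Put $\Delta_j=|L_j^1-L_j^0|$. In the regression case the factor just mentioned is common to both models, and $|\prod L_j^1-\prod L_j^0|\le2^{|S|-1}\sum\Delta_j$. Hence

$$b^{-|S|}|\kappa_S^1-\kappa_S^0|\le\frac{\omega_S}{|S|}\sum_{j\in S}\Delta_j. \tag{7.10}$$

The squared Hellinger distance between the error density and its shift by $v$ is at most $Iv^2/4$, and squared Hellinger distance is subadditive over products. Conditioning on the design, we find in the regression case that

$$\int\Delta_j^2\,d\nu_j\le4\int\Big(\sqrt{L_j^1}-\sqrt{L_j^0}\Big)^2d\nu_j\le2NID^2. \tag{7.11}$$

Let $t_j=\frac12\int\Delta_j\,d\nu_j$. Then $t_j\le\varepsilon/4$, by hypothesis in Theorem 4.1, and by (7.11) with $D_0$ small in Theorem 4.2.

*Step 3. The outliers.* Define two families $v^0$ and $v^1$ by

$$v_{\{j\}}^i=1-\eta-\eta t_j+\eta(L_j^{1-i}-L_j^i)_+$$

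and, for $|S|\ge2$,

$$v_S^1=0,\qquad v_S^0=\eta^{|S|}(\kappa_S^1-\kappa_S^0)\,1\{S\text{ is not long}\}.$$

The singleton terms lie in $[2b,2]$ and integrate to $1-\eta$. By (7.7) and (7.9), both families are admissible at every point. So $(1-\eta)^{-|T|}\Xi_{v^i}(T)$ is positive, by Lemma 7.3(1). By (7.4) and (7.8), these functions form a consistent family of probability densities. Let $(V_j)$ be a sequence of random blocks with these densities.

On block $j$ let $W$ equal $V_j$. Let $Z$ equal 1 on the whole block with probability $1-\eta$, and 0 otherwise, independently of everything else. At guard sites let $Z_t=1$, and draw $W_t$ independently from the one-observation marginal of model 0.

The construction commutes with shifts of the marks and does not use the clean data. Moreover $P(Z_t=1)\le G/N+1-\eta\le\varepsilon$. Thus (B1) holds.

*Step 4. The observed laws.* By (7.5), the observed blocks in model $i$ have densities $\Xi_{u^i}(T)$, where $u_S^i=\eta^{|S|}\kappa_S^i+v_S^i$. On singletons,

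$$u_{\{j\}}^0=u_{\{j\}}^1=1-\eta-\eta t_j+\eta\max(L_j^0,L_j^1)\in[2b,2].$$

This proves Theorem 4.2(1). For $|S|\ge2$, both $u_S^0$ and $u_S^1$ equal $\eta^{|S|}\kappa_S^1$ unless $S$ is long, in which case $u_S^i=\eta^{|S|}\kappa_S^i$. If $\ell=\infty$ there are no long sets, and the two observed processes have the same law.

Now consider regression with $\ell<\infty$. Restrict attention to the blocks meeting $\{1,\dots,n\}$, of which there are at most $n$, and take $L^2$ norms under model 0. Both $u^0$ and $u^1$ are admissible. Each observed block has density at most 2, so $\|\Delta_j\|_2\le CD$. Lemma 7.3(3), with (7.7) and (7.10), gives

$$\max_j\|d_j\|_2\le CD\lambda^\ell+\tfrac12\max_j\|d_j\|_2.$$

The $d_j$ are bounded, so $\|d_j\|_2\le CD\lambda^\ell$.

Let $T_j$ consist of block $j$ and its predecessors among these blocks. The conditional density of block $j$ given its predecessors is $R_j^i=R_{u^i}(T_j,j)\ge b$. By the chain rule and the chi-square bound, the Kullback-Leibler divergence is at most

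$$\sum_jE_0\frac{(R_j^0-R_j^1)^2}{R_j^0R_j^1}\le b^{-2}\sum_j\|d_j\|_2^2\le CnD^2\lambda^{2\ell}.$$

The marks and the guard values have the same law in both models. The sample is a function of them and of these blocks. This proves Theorem 4.2(3).

*Step 5. Mixing.* Put $k_0=\max(k_1,k_*+4N+2)$ and let $k>k_0$. Let $T_-$ be a finite set of blocks meeting $(-\infty,0]$, and $T_+$ a finite set of blocks meeting $[k,\infty)$. The former end at or before $2N$, and the latter begin at or after $k-2N$.

Call $S\subset T_-\cup T_+$ *crossing* if it meets both sets. It then has exactly one gap leading from $T_-$ to $T_+$, of length at least $k-4N$. Summing over the two ends of this gap, and then outward as in Step 1, gives $\sum_{S\text{ crossing}}\omega_S\le C\lambda^k$.

Setting the crossing terms of $v^i$ to zero turns $\Xi_{v^i}(T_-\cup T_+)$ into $\Xi_{v^i}(T_-)\Xi_{v^i}(T_+)$. Let $\Gamma$ be the density of the joint law of the two groups of $V_j$ with respect to the product of their laws. By Lemma 7.3(2),

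$$|\log\Gamma|\le H:=\sum_{S\text{ crossing}}b^{-|S|}|v_S^i|\le C\lambda^k.$$

Thus $|\Gamma-1|\le CH$. The block indicators and guard values are independent, so including them leaves $\Gamma$ unchanged. By the Cauchy-Schwarz inequality, the maximal correlation between the two groups is at most $\|\Gamma-1\|_2\le C\|H\|_2$, with norms taken under the product law.

This bound is always at most $C\lambda^k$. In the regression case it is at most $CD\lambda^k$, by (7.10) and (7.11), since each $V_j$ has density at most $4/\varepsilon$. It is zero for $k>\ell$, because every crossing set is then long. By $L^2$ approximation these bounds extend to the whole past and future, conditionally on the marks.

It remains to remove the conditioning. The conditional law of the outlier process on $(-\infty,0]$ depends only on the marks up to $2N+1$. Its conditional law on $[k,\infty)$ depends only on the marks from $k-2N-1$ on. These two sets of marks are independent. So in the decomposition (7.1), with the marks in place of $\mathcal C$, the second term vanishes, and the same bounds hold for $\rho(k)$. This proves Theorem 4.2(2). Enlarging $C$ to cover $k\le k_0$ completes Theorem 4.1.

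**Proof of Theorem 3.2.** Take $k_0$ from Theorem 4.2 and $M_0=\max(k_0+1,\,2\sup_{\mathcal U}f_X)$.

The risk is at most $L$ and $n_r\le n$, so for the upper bound we may assume that $n$ is large and $n_r>1$. The maximizing $k$ in (1.2) then has $r(k)<1$ and $n\lambda^{2k}>1$, whence $k_1\le k\le n/2$. Apply Theorem 3.1 with this $k$ and $h=h_0n_r^{-1/(2s+d)}$.

For the lower bound use the same $h$. Let $\varphi$ be smooth and supported in the unit ball, with $\varphi(0)=1$. Put

$$m_0=0,\qquad m_1(x)=c_1h^s\varphi\{(x-x_0)/h\}. \tag{7.12}$$

For small $c_1$ both functions lie in $\Sigma(s,L)$, and $D\le Cc_1n_r^{-1/2}\le D_0$. Apply Theorem 4.2 with

$$\ell=\sup\{k:r(k)\ge n^{-1/2}\}\ge k_0.$$

For $k\le\ell$, (1.2) gives $n_r\ge\lambda^{2k}/\{2r(k)^2\}$, so $D\lambda^k\le Cc_1r(k)$. Hence (B3) holds for small $c_1$. So does (B2), because $\sum_k\rho(k)\le k_0+CD$.

If $\ell<\infty$, taking $k=\ell+1$ in (1.2) gives $n_r\ge n\lambda^{2\ell+2}/2$. The divergence between the two samples is then at most $Cc_1^2$, which is at most $1/2$ for small $c_1$. If $\ell=\infty$ it is zero. By Pinsker's inequality, the two sample laws share a common part of mass at least $1/2$. Every estimator therefore has risk at least $c_1h^s/4$ under one of them, which proves (3.2).

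**Proof of Corollary 3.1.** For fixed $r$, $n_r$ increases to $1\vee\sup_k\lambda^{2k}/r(k)^2$, which gives the criterion in (1). If $\inf_kr(k)/\lambda^k>0$, apply Theorem 4.2 with $\ell=\infty$ to the pair (7.12), with $h=h_0$ and $c_1$ small.

In (2) and (3), the maximum in (1.2) is attained up to a constant factor at the first $k$ with $r(k)\le n^{-1/2}$. This gives $n_r\asymp n^\gamma$ and $n_r\asymp(\log n)^{2a}$, respectively. In (4), $n_r=1\vee n\lambda^{2\ell+2}$.

**Proof of Theorem 5.1.** We use the splitting of Athreya and Ney (1978) and Nummelin (1978). We work with sequences $\sigma=(\sigma_k)_{k\ge1}$, where $\sigma_k$ is a finite signed measure on strings of $k$ states. Such sequences are multiplied by concatenating strings.

*Step 1. Tours.* The kernel $H_i=P_i-\beta\mu_i$ is nonnegative, with mass $\bar\beta=1-\beta$. Define the *tour* measures

$$\tau_{i,k}=\beta\,\mu_i(dx_1)H_i(x_1,dx_2)\cdots H_i(x_{k-1},dx_k).$$

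Their masses have generating function $t(z)=\beta z/(1-\bar\beta z)$, which is finite on $[0,z_*]$ with $z_*=1+\beta$.

The minorization gives $\|P_i^k(x,\cdot)-\mu_i\|\le2\bar\beta^k$ and $\|\mu_0-\mu_1\|\le\delta/\beta$. Hence $\|H_0(x,\cdot)-H_1(x,\cdot)\|\le2\delta$. Changing one factor at a time, we get

$$\sum_k\|\tau_{0,k}-\tau_{1,k}\|z_*^k\le C_1\delta.$$

*Step 2. Patches.* Given nonnegative *patch* measures $\sigma_i$, define a *run* to have measure $\sum_{l\ge1}\sigma_i^l$. Let $\mathcal L_i$ be the signed measure obtained by summing over all strings of the form

$$\text{tour, run, tour, }\dots,\text{ run, tour}$$

with at least one run, subject to one modification. In a tour that follows a run of length $k$, the initial law $\mu_i$ is replaced by $P_i^{k+1}(x,\cdot)-\mu_i$, where $x$ is the last state of the preceding tour.

Each $\mathcal L_{i,k}$ has total mass zero and involves only patches of length less than $k$. We may therefore define $\sigma_{0,k}$ and $\sigma_{1,k}$ recursively as the positive and negative parts of $(\tau_1+\mathcal L_1-\tau_0-\mathcal L_0)_k$. They have a common mass $y_k$, and

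$$\sigma_0+\tau_0+\mathcal L_0=\sigma_1+\tau_1+\mathcal L_1. \tag{7.13}$$

To bound these masses, put $y^{(l)}(z)=\sum_{k\le l}y_kz^k$, with $y^{(0)}=0$. For $0\le z\le z_*$, provided that $y^{(l)}(z_*)\le1/\{8t(z_*)\}$,

$$y^{(l+1)}(z)\le C_1\delta+t(z)\sum_{j\ge1}\Big\{\frac{2t(z)\,y^{(l)}(\bar\beta z)}{1-y^{(l)}(\bar\beta z)}\Big\}^j\le C_1\delta+8t(z)^2y^{(l)}(\bar\beta z).$$

The function $\chi(z)=\sum_{j\ge0}\prod_{0\le a<j}8t(\bar\beta^az)^2$ is finite on $[0,z_*]$, because $t(z)\to0$ as $z\to0$. It satisfies $\chi(z)=1+8t(z)^2\chi(\bar\beta z)$. Choose $\delta_0$ so that $C_1\delta_0\chi(z_*)\le1/\{8t(z_*)\}$. By induction, $y^{(l)}\le C_1\delta\chi$ for all $l$. Since $z_*>1$, it follows that $\sum_kky_k\le C\delta$.

*Step 3. The outliers.* Since $t(1)=1$, there is $u\in(0,1]$ with $t(u)+\sum_ky_ku^k=1$. Form a stationary renewal sequence of independent *pieces*, independent of the chain, as follows.

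- With probability $\beta\bar\beta^{k-1}u^k$, a piece consists of $k$ sites with $Z=0$, on which $W$ takes an arbitrary fixed value.
- Otherwise it is a patch with $Z=1$, whose length and values have the measure $(u^k\sigma_{i,k})_{k\ge1}$.

The mean length of a piece is finite and at least 1. Thus $P(Z_t=1)\le\sum_kky_k\le C\delta$.

*Step 4. Equality of the laws.* Suppose that a piece begins at time 1. Consider the law of the first $n$ observations, restricted to the event that a piece ends at $n$. Group the pieces into maximal clean stretches and maximal runs of patches. Summed over its divisions into pieces, a clean stretch of length $k$ has weight $\beta u^k$.

Within a clean stretch, write each transition of the chain as $\beta\mu_i+H_i$. Together with the weight $\beta$, this expresses the stretch as a sum over concatenations of tours. Across a run of length $k$ between two clean stretches, write the transition as $\mu_i+(P_i^{k+1}-\mu_i)$.

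Expand all these sums. Each term factors uniquely into single patches, single tours and strings of the kind counted by $\mathcal L_i$. Conversely, every sequence of such factors with total length $n$ arises exactly once. The restricted law is therefore

$$u^n\Big\{\sum_{l\ge1}(\sigma_i+\tau_i+\mathcal L_i)^l\Big\}_n.$$

By (7.13) it is the same for $i=0,1$, and so is its normalized version.

Piece lengths are aperiodic with finite mean. By the renewal theorem and Scheffé's lemma, under this conditioning the law of the pieces covering a fixed window around $\lfloor n/2\rfloor$ converges in total variation to the stationary law. The chains are stationary and independent of the pieces. Hence the two stationary contaminated processes have the same finite-dimensional laws.

**Proof of Theorem 5.2.** Apply the proof of Theorem 3.1 to the clean version of $(nh^d)^{-1}\sum_t\xi_t(\mathbf a)$, using the first bound of Lemma 7.1(2) and replacing $\alpha_k$, $\lambda^k$ and $p_0$ by 1. Contamination changes this average by at most $C(nh^d)^{-1}\sum_tZ_t$, uniformly in $\mathbf a$. As in (7.3), the risk of the ordinary estimator is at most

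$$C\{h^s+(nh^d)^{-1/2}+\varepsilon h^{-d}\}.$$

The stated bandwidth gives the upper bound in (5.1).

For the lower bound we use the pair (7.12) twice. First take $h=h_0n^{-1/(2s+d)}$ and no outliers. The squared Hellinger distance between the samples is at most $nID^2/4\le Cc_1^2$, which gives the first term.

Next take $h=h_0\varepsilon^{1/(s+d)}$. The two chains $(X_t,Y_t)$ satisfy the minorization of Theorem 5.1. A shift by $v$ moves the error law by at most $\sqrt I|v|$ in total variation norm, and the transition density of the design is bounded. So the two kernels differ by at most

$$C\int|m_1|\,d\mu\le Cc_1h^{s+d}\le Cc_1\varepsilon.$$

For small $c_1$, Theorem 5.1 supplies outliers satisfying (B1) under which the observed laws coincide. Every estimator then has risk at least $c_1h^s/2$ under one of the two models. This gives the second term.
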